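# Bounded-Weight Transformers Learn Halfspaces In Context at Rate exp(−Θ(L²)), and No Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Cao (2026) showed that a looped softmax attention layer with bounded weights performs in-context linear classification by normalized gradient descent. Their error bound decays like $1/L$ in the depth $L$. We determine how fast the error can decay for any choice of bounded weights. Consider $n$ Gaussian examples in a fixed dimension, weight norms at most $B$, and outputs of non-vanishing norm. The least depth that attains error $\varepsilon\in[C/n,\,n^{-1/2}]$ is

$$\sqrt{\frac{\log(1/(n\varepsilon^2))}{\log(1+B)}}+O\big((\log\log n)^2\big).$$

The lower bound holds for every width and every number of heads. It follows from a Cramér–Rao type inequality for estimators that are analytic in each example. The upper bound is attained by one looped layer, which reaches the optimal error $O(1/n)$ on all well-conditioned log-concave distributions. Depth $\Omega(\sqrt{\log n})$ remains necessary with ReLU feed-forward blocks, and $\Omega(\log n)$ is necessary if tokens are normalized after each layer.

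## 1 Introduction

In-context learning is often explained by identifying the layers of a transformer with the steps of an algorithm (von Oswald et al., 2023; Bai et al., 2023). Zhang and Cao (2026) make this identification exact for linear classification: one softmax head performs one step of normalized gradient descent (NGD) on the exponential loss. They show that training finds such a layer, with weights that stay in a fixed bounded set. For $L$ loops of this layer they state the error bound $\tilde O(1/L+d/n)$, which reaches the statistical limit at depth $\tilde O(n/d)$.

This bound describes one algorithm. We ask how much better a transformer can do with other weights of the same size.

The difficulty of the task lies in a gap between two rates. Averaging the examples gives error $n^{-1/2}$, while error $1/n$ requires attending to the few examples closest to the decision boundary. A network with bounded weights must use depth to sharpen its attention that far. We find the price of this, including its leading constant. Our contributions are as follows.

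- **A lower bound for all bounded weights.** Every $L$-layer attention-only transformer has error at least $\sqrt{d/n}\,(1+B)^{-L^2/2}$, up to lower-order factors. No structure is imposed on the weights, and context tokens may attend to one another freely.
- **A matching looped transformer.** In fixed dimension, a single looped layer attains this trade-off. At depth $(1+o(1))\sqrt{\log n/\log(1+B)}$ its error is $O(1/n)$, with no logarithmic factor, on every well-conditioned log-concave distribution.
- **Lower bounds for richer blocks.** The order $\sqrt{\log n}$ cannot be improved by Lipschitz feed-forward blocks, even if success is required only with small constant probability. Normalizing the tokens raises the bound to order $\log n$.

**Notation.** Norms are Euclidean or operator norms. The constants $c,C>0$ may change from line to line. We write $\Pi$ for the orthogonal projection onto $(\theta^*)^\perp$, and $\Lambda=\log n$.

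## 2 Related works

**In-context classification.** The closest work is Zhang and Cao (2026), whose task and attention layer we adopt. Bai et al. (2023) implement gradient descent for logistic regression. Giannou et al. (2024) implement Newton's method for a regularized logistic loss, using linear attention and ReLU blocks whose width is polynomial in the inverse accuracy. We borrow from them the idea of inverting the Hessian iteratively inside the network. Le et al. (2026) analyze softmax attention for one-dimensional thresholds. To our knowledge, no earlier work proves a depth lower bound for this task that covers all bounded weights.

**Regularity of attention.** Hahn (2020) bounds the influence of one token on a soft-attention network. Kim et al. (2021) and Castin et al. (2024) show that the Lipschitz constant of attention can be quadratic in the token norm. Geshkovski et al. (2023) study dynamics in which token norms grow exponentially. Together these effects suggest a sensitivity of $\exp(O(L^2))$. Sensitivity alone does not bound the error here, since rotating the data by an angle $\varepsilon$ moves the target by only $\varepsilon$. Our construction uses heads as neurons, as Huben and Morris (2023) do.

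**Estimation of halfspaces.** The best possible error has order $d/n$ (Long, 1995). Matsumoto and Mazumdar (2022) approach it in doubly logarithmically many iterations of a discontinuous update, and our refinement schedule is modeled on their error recursion. Celentano et al. (2020) prove asymptotic lower bounds for first-order methods, a class that does not include attention between examples. Rates of the form $\sqrt{h/n}$ are known for particular threshold estimators smoothed at bandwidth $h$ (Seo and Linton, 2007). Our lower bound shows that this rate limits every estimator with the corresponding analyticity. Its ingredients are the projection of Hájek (1968) and integration by parts in the style of van Trees (Gill and Levit, 1995).

## 3 Problem setups

**In-context weight prediction.** Let $d\ge2$ and let $\theta^*$ be uniform on $\mathbb S^{d-1}$. The features $x_1,\dots,x_n$ are i.i.d. and independent of $\theta^*$. Set $y_i=\operatorname{sign}\langle\theta^*,x_i\rangle$ and $z_i=y_ix_i$, and decompose

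$$z_i=t_i\theta^*+\zeta_i,\qquad t_i\ge0,\quad \zeta_i\perp\theta^*.$$

"Gaussian features" means $x_i\sim\mathcal N(0,I_d)$. For out-of-distribution guarantees, $\mathcal D_\kappa$ denotes the centered log-concave distributions with covariance between $\kappa^{-1}I$ and $\kappa I$.

**Transformers with softmax attention.** The context tokens are $h_i^0=E_{y_i}x_i+b_{y_i}$, and the query token $h_{n+1}^0$ is a fixed vector. This covers both the concatenation $(x_i,y_i)$ and the product $y_ix_i$. Layer $l=0,\dots,L-1$ computes

$$h_i^{l+1}=h_i^l+\sum_kV_{l,k}\sum_{j=1}^ns_{ij}^{l,k}h_j^l,\qquad s_{ij}^{l,k}\propto\exp\big((h_j^l)^\top W_{l,k}h_i^l\big),$$

where $k$ indexes heads and the weights sum to one over $j\le n$. The prediction $\theta_L$ consists of $d$ fixed coordinates of $h_{n+1}^L$. The transformer is *looped* if all layers are equal.

**Definition 3.1.** For $B,R\ge1$, a transformer is *$(B,R)$-bounded* if

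$$\sum_k\|V_{l,k}\|\le B,\qquad \|W_{l,k}\|\le B,\qquad \|E_{\pm1}\|,\ \|b_{\pm1}\|,\ \|h_{n+1}^0\|\le R.$$

The width and the number of heads are unrestricted, and all parameters may depend on $n$. The trained model of Zhang and Cao (2026) is bounded with constant $B$ and $R$.

**Error.** For $\tau\in(0,1]$, define

$$U_\tau=\frac{\theta_L}{\max\{\|\theta_L\|,\tau\}},\qquad \mathrm{Risk}_\tau=\big(\mathbb E\|U_\tau-\theta^*\|^2\big)^{1/2}.$$

This is the usual directional error whenever $\|\theta_L\|\ge\tau$. The floor is needed in our proofs because division by a tiny norm is an unbounded gain applied outside the network. It does not affect NGD started at zero. There $\langle\theta^*,\theta_l\rangle$ increases with $l$ and, with high probability, exceeds a constant after one step.

## 4 Main results

### 4.1 Overview of theoretical results

Theorem 4.1 bounds the risk of every attention-only transformer from below. Theorem 4.2 adds feed-forward blocks and normalization. Theorem 4.3 constructs a looped transformer that matches Theorem 4.1, and Corollary 4.4 gives the resulting optimal depth.

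In the lower bounds, $C$ and $c$ are absolute constants and

$$\Xi=C(BR)^5(d+\log n).$$

### 4.2 Bounded weights limit what each layer can gain

**Theorem 4.1.** Let the features be Gaussian, $n\ge\max\{d,16\}$ and $L\ge1$. Every $(B,R)$-bounded transformer of depth $L$ satisfies

$$\mathrm{Risk}_\tau\ \ge\ \frac{c}{\log n}\sqrt{\frac{\tau d}{n}}\;\Xi^{-L/2}\,(1+B)^{-L^2/2}.$$

In fixed dimension, constant depth therefore improves on the sample mean by at most a polylogarithmic factor. The proof has three steps.

**Step 1.** The model has no Fisher information in the usual sense, because the support of $z_i$ moves with $\theta^*$. We show instead that an accurate estimator must respond strongly to an example placed exactly on the decision boundary.

**Step 2.** The squared response, averaged over the position of the example, is at most $nd$ times the squared risk. An accurate estimator must therefore confine its response to a thin slab.

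**Step 3.** The response is analytic in the position, with radius about $(1+B)^{-L^2}$. It cannot be confined to a slab much thinner than this radius.

ReLU blocks are not analytic, but a weaker form of Step 3 survives.

**Theorem 4.2.** In the setting of Theorem 4.1, suppose that layer $l$ is followed by a token-wise $B$-Lipschitz map $\mathsf F_l$ with $\|\mathsf F_l(0)\|\le B$. Then, for all $\varepsilon\in(0,1]$,

$$\mathbb P\big(\|U_\tau-\theta^*\|\le\varepsilon\big)\le C\Big(\frac{n\varepsilon^2\,\Upsilon}{\tau}\Big)^{1/3},\qquad \Upsilon=\Xi^{3L}(3B^2)^{2L^2}.$$

If every $\mathsf F_l$ takes values in the ball of radius $B$, one may take $\Upsilon=\Xi^3(CB)^{10L}$.

Fix $d$ and $B$, and let $R$ be polylogarithmic. Error $\tilde O(1/n)$ with probability $0.01$ then requires depth $\Omega(\sqrt{\log n})$, even when $\tau$ is as small as $n^{-0.9}$. If a Lipschitz normalization keeps the tokens bounded, it requires depth $\Omega(\log n)$.

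### 4.3 A looped transformer attains the lower bound

**Theorem 4.3.** Fix $d\ge2$ and $B,\kappa\ge1$. There are constants $C_0,C$ such that the following holds for all large $n$ and all $\varepsilon\in[C_0/n,\,n^{-1/2}]$. There is a looped $(B,\Lambda^C)$-bounded transformer, with width and number of heads at most $\Lambda^C$, whose depth satisfies

$$L\le\sqrt{\frac{\log(1/(n\varepsilon^2))}{\log(1+B)}}+C(\log\log n)^2$$

and which has $\mathrm{Risk}_1\le\varepsilon$ on Gaussian features. If $\varepsilon\le n^{-2/3}$, the same transformer has $\mathrm{Risk}_1\le\varepsilon$ for every feature distribution in $\mathcal D_\kappa$.

One head multiplies a copy of the label by almost $1+B$ in each layer. Other heads use this growing coordinate as both key and value, so layer $l$ can multiply the margin of each example by almost $(1+B)^{2l}$. The amplified margins serve as logits in the NGD head of Zhang and Cao (2026). A few Newton corrections keep the direction accurate enough for the amplification to continue.

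**Corollary 4.4.** In the setting of Theorem 4.3, the least depth of a $(B,\Lambda^C)$-bounded transformer with $\mathrm{Risk}_1\le\varepsilon$ on Gaussian features is

$$\sqrt{\frac{\log(1/(n\varepsilon^2))}{\log(1+B)}}+O\big((\log\log n)^2\big),$$

whether or not it is required to be looped. In particular, the least depth that attains error $C_0/n$ on all of $\mathcal D_\kappa$ is $(1+o(1))\sqrt{\log n/\log(1+B)}$.

*Proof.* Theorem 4.1 gives $(1+B)^{L^2}\Xi^L\ge c/(n\varepsilon^2\Lambda^2)$, where $\log\Xi=O(\log\log n)$. Take logarithms and complete the square. The upper bound is Theorem 4.3. ∎

The polylogarithmic embedding norm is used only to keep the construction looped. Without weight sharing, a constant $R$ suffices (Remark C.3).

## 5 Conclusions and limitations

With bounded weights and fixed dimension, the best error decays like $n^{-1/2}(1+B)^{-L^2/2}$, up to lower-order factors, until it reaches $1/n$. The depth needed for the optimal rate can thus be reduced from nearly linear in $n$ to order $\sqrt{\log n}$, and no further. Weight sharing does not change the leading term.

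The lower bounds hold in every dimension, but the construction treats $d$ as fixed, and the exponent of its width depends on $d$. It uses many heads, and we do not show that training finds it. The lower bounds require a floor on the output norm. We have not determined the leading constant in Theorem 4.2.

## A Proof of Theorem 4.1

For Gaussian features, the labels are uniform signs independent of $(\theta^*,z_1,\dots,z_n)$. Given $\theta^*$, the $t_i$ are half-normal and the $\zeta_i$ are standard Gaussian on $(\theta^*)^\perp$, all independent. Conditioning on $t_i=t$ therefore amounts to substituting this value.

**Lemma A.1.** Let $X=X(\theta^*,z_{1:n},y_{1:n})$ be orthogonal to $\theta^*$, with $\|X\|\le1$. Suppose that $X$ and its derivative in the first argument are bounded and jointly continuous. Define

$$q(t)=\sum_{i=1}^n\mathbb E\big[\langle\zeta_i,X\rangle\mid t_i=t\big].$$

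Then, with the divergence taken on the sphere in the first argument,

$$q(0)=-\sqrt{\pi/2}\;\mathbb E[\operatorname{div}X],\qquad \int_0^{1/2}q(t)^2\,dt\le2n(d-1)\,\mathbb E\|X\|^2.\tag{A.1}$$

*Proof.* Fix $\theta^*$ and rotate it by an angle $s$ toward a unit vector $e\perp\theta^*$. In the plane of $\theta^*$ and $e$, each $z_i$ has a Rayleigh radius and an angle uniform on $[s-\pi/2,s+\pi/2]$. Nothing else in its law depends on $s$. For bounded continuous $F$, Leibniz's rule gives

$$\frac{d}{ds}\mathbb E_sF\Big|_{s=0}=\sqrt{2/\pi}\sum_i\mathbb E\big[\langle e,\zeta_i\rangle F\mid t_i=0\big].$$

Hence $\mathbb E[X\mid\theta^*]$ is a $C^1$ tangent field with divergence

$$\mathbb E[\operatorname{div}X\mid\theta^*]+\sqrt{2/\pi}\sum_i\mathbb E[\langle\zeta_i,X\rangle\mid t_i=0,\theta^*].$$

A divergence integrates to zero over the sphere. This proves the identity.

Next let $\psi_i=\mathbb E[X\mid\theta^*,z_i]-\mathbb E[X\mid\theta^*]$. These are orthogonal projections of $X$ onto mutually orthogonal subspaces, so $\sum_i\mathbb E\|\psi_i\|^2\le\mathbb E\|X\|^2$. Since $\zeta_i$ is centered, $X$ may be replaced by $\psi_i$ in the $i$-th term of $q$. Cauchy–Schwarz gives

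$$q(t)^2\le n(d-1)\sum_i\mathbb E\big[\|\psi_i\|^2\mid t_i=t\big].$$

Integrate against the half-normal density, which is at least $1/2$ on $[0,1/2]$. ∎

We also need a truncation. Put $R_1=\sqrt d+4\sqrt{\log n}$. Let $\mathcal G_i$ be the event that $\|\zeta_i\|\le R_1$ and $\|z_j\|\le R_1$ for all $j\ne i$. It does not involve $t_i$, and Gaussian concentration gives $\mathbb P(\mathcal G_i^c)\le n^{-7}$. Define $\tilde q$ by inserting $\mathbf 1_{\mathcal G_i}$ in the $i$-th term of $q$. Then

$$|q(t)-\tilde q(t)|\le n\sqrt d\,n^{-7/2}\le n^{-2}\qquad(t\ge0).\tag{A.2}$$

On $\mathcal G_i$, for $t_i\in[0,1]$, all input tokens have norm at most $M_0=R(R_1+2)$.

*Proof of Theorem 4.1.* We may assume $\mathrm{Risk}_\tau\le1/4$. Take $X=\Pi G(\theta_L)$, where

$$G(F)=\frac{F}{\sqrt{\tau^2+F^\top F}}.$$

We have $G(\theta_L)=\lambda U_\tau$ for some $\lambda\in[2^{-1/2},1]$. Consequently,

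$$\|X\|\le\|U_\tau-\theta^*\|,\qquad \langle\theta^*,G\rangle\ge2^{-1/2}-\|U_\tau-\theta^*\|.$$

Since $\operatorname{div}X=-(d-1)\langle\theta^*,G\rangle$, Lemma A.1 gives $q(0)\ge(d-1)/2$.

Attention outputs are convex combinations of tokens. So on $\mathcal G_i$, with $t_i=0$, tokens entering layer $l$ have norm at most $M_l=(1+B)^lM_0$. Set

$$\Gamma=R\prod_{l<L}36B^2M_l^2\le\Xi^L(1+B)^{L^2},\qquad \rho=\frac{\tau}{4\Gamma}.$$

Replace $t_i$ by a complex number $t$ with $|t|\le\rho$. The input moves by at most $R|t|$. Because $\Gamma|t|\le1$, Lemma D.1 applies at every layer in turn. Thus $\theta_L$ is holomorphic in $t$ and moves by at most $\tau/4$.

For real $F$ and complex $\xi$ with $\|\xi\|\le\tau/4$,

$$\big|(F+\xi)^\top(F+\xi)-\|F\|^2\big|\le\tfrac5{16}\big(\tau^2+\|F\|^2\big).$$

So $G(F+\xi)$ is holomorphic and has norm at most $2$. It follows that $\tilde q$ extends holomorphically to $|t|\le\rho$, with $|\tilde q|\le2n\sqrt d$.

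Let $N=\lceil4\log_2n\rceil$, and let $p$ be the Taylor polynomial of $\tilde q$ of degree less than $N$. Cauchy's estimates and (A.2) give $|q-p|\le2n^{-2}$ on $[0,\rho/2]$. By Lemma D.2 and (A.1),

$$\frac{d-1}2\le q(0)\le N\Big(\frac2\rho\int_0^{\rho/2}q^2\Big)^{1/2}+\frac{2(N+1)}{n^2}\le2N\sqrt{\frac{n(d-1)}\rho}\,\mathrm{Risk}_\tau+\frac14.$$

Therefore $\mathrm{Risk}_\tau\ge(8N)^{-1}\sqrt{(d-1)\rho/n}$, which is the claim. ∎

## B Proof of Theorem 4.2

We keep the notation of Appendix A. Write $U=U_\tau$, $r=\|U-\theta^*\|$ and $J=(\varepsilon^2+r^2)^{1/2}$, and take $X=\Pi U/J$. Then $\|X\|\le1$, and $X$ is $2/(\varepsilon\tau)$-Lipschitz as a function of $\theta_L$. Using $\langle\theta^*,U\rangle\ge1-r$ and $\|\Pi U\|\le r\le J$, we get

$$-\operatorname{div}X=\frac{(d-1)\langle\theta^*,U\rangle}{J}-\frac{\|\Pi U\|^2}{J^3}\ge(d-1)\Big(\frac{\varepsilon^2}{J^3}-1\Big).$$

On $\{r\le\varepsilon\}$ we have $\varepsilon^2/J^3\ge1/(3\varepsilon)$. Lemma A.1 therefore gives

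$$\mathbb P(r\le\varepsilon)\le3\varepsilon\Big(1+\frac{|q(0)|}{d-1}\Big).\tag{B.1}$$

On $\mathcal G_i$, with $t_i\in[0,1]$, tokens entering layer $l$ have norm at most $M_l=(3B^2)^lM_0$. In the normalized case we may take $M_l=B$ for $l\ge1$. Set

$$\Gamma=R\prod_{l<L}36B^3M_l^2,\qquad \Gamma'=2^LR_1\Gamma^2/\tau.$$

In both cases $\Gamma'\le\Upsilon/\tau$.

Let $T_l$ be the stochastic matrix of Lemma D.1 at layer $l$, and put $\pi_i=(T_{L-1}\cdots T_0)_{n+1,i}$. Then $\sum_i\pi_i\le1$ for every input. Regard $\theta_L$ and $\pi_i$ as functions of $t_i$. On $\mathcal G_i$, repeated use of Lemma D.1 gives, for $0\le t\le1/\Gamma$,

$$\|\theta_L(t)-\theta_L(0)\|\le\Gamma t\,\pi_i(0),\qquad \pi_i(0)\le2^L\pi_i(t).$$

Since $\mathbb P(t_i\le1/\Gamma)\ge1/(2\Gamma)$, the second inequality implies

$$\sum_i\mathbb E\big[\pi_i(0)\mathbf 1_{\mathcal G_i}\big]\le2^{L+1}\Gamma\sum_i\mathbb E\pi_i\le2^{L+1}\Gamma.$$

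The first then yields $|\tilde q(t)-\tilde q(0)|\le4\Gamma't/\varepsilon$.

Fix $0<h\le1/\Gamma$. By (A.1), some $t\in[0,h]$ has $q(t)^2\le2n(d-1)/h$. Combining this with (A.2) and (B.1),

$$\mathbb P(r\le\varepsilon)\le C\big(\varepsilon+\varepsilon\sqrt{n/h}+\Gamma'h\big).$$

Put $x=n\varepsilon^2\Gamma'$. If $x>1$, the theorem is trivial. Otherwise choose $h=x^{1/3}/\Gamma'$, which makes each of the three terms at most $x^{1/3}$. ∎

## C Proof of Theorem 4.3

Here constants depend only on $d,B,\kappa$, the number $n$ is large, and $\theta^*$ is fixed. We first analyze an algorithm and then implement it. For weights $s_i(w)\propto e^{-\langle w,z_i\rangle}$ summing to one, define

$$g(w)=\sum_is_i(w)z_i,\qquad S(w)=\sum_is_i(w)z_iz_i^\top.$$

The vector $g(w)$ is the NGD direction of Zhang and Cao (2026). Put $\chi=0$ for Gaussian features and $\chi=1$ otherwise. Let $n_\pm$ count the labels $\pm1$, and put $\beta=\frac12\log(n_+/n_-)$.

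### C.1 Properties of the sample

**Lemma C.1.** There are a number $\varrho=\Theta(\Lambda)$, an event $\mathcal E$ of probability at least $1-n^{-3}$, and a random variable $\sigma$ with $\mathbb E[\sigma^2\mathbf 1_{\mathcal E}]\le C/n^2$, such that the following hold on $\mathcal E$.

(a) $\max_i\|z_i\|\le\varrho$, $\max_it_i\ge c$ and $|\beta|\le C$. If $\chi=0$, then $\|\sqrt{\pi/2}\,g(0)-\theta^*\|\le\Lambda/\sqrt n$.

(b) $\min_it_i\le\sigma\le C\Lambda/n$. Any $\theta$ with $\min_i\langle\theta,z_i\rangle\ge-\gamma$, where $\gamma\ge0$, satisfies $\|\Pi\theta\|\le C(\|\theta\|\sigma+\gamma)$.

(c) For every $r\in[1,n/\Lambda^6]$, the quantities $g_0=g(r\theta^*)$ and $S_0=S(r\theta^*)$ satisfy

$$\Pi S_0\Pi\succeq c\Pi,\qquad \|\Pi g_0\|+\|\Pi S_0\theta^*\|\le\Lambda\big(\chi/r+\sqrt{r/n}\big),\qquad 0\le\langle\theta^*,g_0\rangle\le C\Lambda/r.$$

*Proof.* Every density $f\in\mathcal D_\kappa$ satisfies $f(x)\le Ce^{-c\|x\|}$ everywhere and $f(x)\ge c$ for $\|x\|\le c$ (Lovász and Vempala, 2007, Theorem 5.14; Kim and Samworth, 2016, Theorem 2). The density of $z_i$ is $f(z)+f(-z)$ on $\{t>0\}$. Part (a) follows from these bounds and standard tail inequalities.

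For (b), take a finite $1/4$-net of the unit vectors in $(\theta^*)^\perp$ and a small constant $c'$. For each net point $e'$ and each $s\le c'$, the region $\{t\le s,\ \|\zeta+c'e'\|\le c'/4\}$ has probability at least $cs$. Let $\sigma$ be the least $s$ for which all these regions contain an example. Then $\mathbb P(\sigma>s)\le Ce^{-cns}$ for $s\le c'$, which gives the bounds on $\sigma$. If $\Pi\theta\ne0$, choose $e'$ close to its direction. An example in the corresponding region gives

$$-\gamma\le\langle\theta,z_i\rangle\le\|\theta\|\sigma-c'\|\Pi\theta\|/2.$$

For (c), the density bounds imply $\mathbb Ee^{-rt}\asymp1/r$ and $\mathbb E[e^{-rt}\zeta\zeta^\top]\succeq(c/r)\Pi$. For a unit vector $e\perp\theta^*$, the function

$$t\mapsto\int\langle e,\zeta\rangle_+f(t\theta^*+\zeta)\,d\zeta$$

is log-concave, by Prékopa's theorem that marginals of log-concave functions are log-concave. It lies between two positive constants near zero, so it is Lipschitz on a smaller interval. Hence the bounded function $\nu(t)=\int\zeta f(t\theta^*+\zeta)\,d\zeta$ satisfies $\|\nu(t)-\nu(-t)\|\le C\chi|t|$. For $k=0,1$ it follows that

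$$\big\|\mathbb E[e^{-rt}t^k\zeta]\big\|=\Big\|\int_0^\infty e^{-rt}t^k\big(\nu(t)-\nu(-t)\big)dt\Big\|\le C\chi/r^2.$$

Now let $F$ be an entry of $1$, $\zeta$, $t\zeta$ or $\zeta\zeta^\top$. Then $\mathbb E[e^{-2rt}F^2]\le C/r$, and truncation at $\|z\|\le\varrho$ changes the mean by at most $n^{-2}$. Apply Bernstein's inequality on a grid of $r$ with spacing $n^{-2}$, and use the derivative bound $\varrho^3$ between grid points. With probability at least $1-n^{-4}$, all empirical means of $e^{-rt}F$ are within

$$C\big(\sqrt{\Lambda/(rn)}+\Lambda^3/n\big)\le\frac Cr\sqrt{\Lambda r/n}=o(1/r)$$

of their expectations. Taking ratios proves the first two claims. The third follows from Lemma D.3 and (b). ∎

### C.2 The algorithm

We work on $\mathcal E$ and use two subroutines.

**Newton step.** Let $N\in[\Lambda^4,2\Lambda^4]$ be a power of two, and define

$$Y(S)=\varrho^{-2}\sum_{k<N}(I-S/\varrho^2)^k=\varrho^{-2}\prod_{k<\log_2N}\big(I+(I-S/\varrho^2)^{2^k}\big).\tag{C.1}$$

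The step replaces $w$ by $w+\Delta$, where $\Delta=Y(S(w))\,g(w)$.

**Lemma C.2.** There is $Q=\Lambda^C\ge\Lambda^2$ with the following property. Let $2\le K\le n/(2\Lambda^6)$ and $w=r\theta^*+v$, where $r\in[K/2,2K]$, $v\perp\theta^*$ and $\|v\|\le1$. With $e_K=\chi/K+\sqrt{K/n}$,

$$\|v+\Pi\Delta\|\le Q\big(e_K+\|v\|^2+\|v\|/K\big),\qquad \|\Delta\|\le Q\big(1/K+\sqrt{K/n}+\|v\|\big).$$

*Proof.* Write $\lesssim$ for inequality up to a power of $\Lambda$. The Jacobian of $g$ is $-(S-gg^\top)$. The second derivative of $g$ and the first derivative of $S$ have norm at most $C\varrho^3$.

Let $S'=\Pi S_0\Pi+(I-\Pi)S_0(I-\Pi)$. It commutes with $\Pi$ and satisfies $0\preceq S'\preceq\varrho^2I$. Taylor's theorem and Lemma C.1(c) give

$$\|S(w)-S'\|\lesssim e_K+\|v\|,\qquad \|\Pi g(w)+S'v\|\lesssim e_K+\|v\|^2,\qquad \|g(w)\|\lesssim1/K+e_K+\|v\|.$$

On $\{0\preceq S\preceq\varrho^2I\}$, both the norm and the Lipschitz constant of $Y$ are $\lesssim1$. This proves the bound on $\Delta$, and also

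$$\|\Pi\Delta+Y(S')S'v\|\lesssim e_K+\|v\|^2+\|v\|/K.$$

Finally, $v-Y(S')S'v=(I-S'/\varrho^2)^Nv$ has norm at most $e^{-c\Lambda^2}\le e_K$. ∎

**Search.** The inputs are $w$, a finite subset $\mathcal A$ of the unit ball, and $\gamma\in(0,1]$. For $a\in\mathcal A$, let $\mu_a$ be the soft minimum of the margins $\langle w+a,z_i\rangle$ at inverse temperature $\Lambda/\gamma$, as in Lemma D.3. Choose $\pi_a\in[0,1]$ equal to $1$ if $\mu_a\ge-\gamma$ and to $0$ if $\mu_a\le-2\gamma$. Return

$$\bar a=\frac{\sum_a\pi_aa}{\sum_a\pi_a}.$$

Suppose some $a\in\mathcal A$ has all margins at least $-\gamma$. Then $\sum_a\pi_a\ge1$. By Lemma D.3, $\bar a$ is a convex combination of points whose margins are all at least $-3\gamma$.

We compute the reciprocal by the scalar version of (C.1), to relative error $n^{-3}$. For polylogarithmic $|\mathcal A|$ this takes $O(\log\Lambda)$ rounds of multiplication, and the error is negligible below.

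**The schedule.** The algorithm maintains an estimate $\theta$ and a deterministic scale $K$. Write $w=K\theta$ and $v=\Pi w$. A Newton step changes $\theta$ by $\Delta/K$. Set

$$K_0=(4Q)^8,\qquad K_{\max}=\frac n{(4Q)^{16}},\qquad K_*=\min\Big\{\frac{K_0}{n\varepsilon^2},K_{\max}\Big\}.$$

*Case 1: $K_*<n^{1/3}$.* Then $\varepsilon>n^{-2/3}$, so only Gaussian features need be considered. Take $\theta=\sqrt{\pi/2}\,g(0)$, raise $K$ from $1$ to $K_*$, and make one Newton step. Before the step, $\|v\|\le K_*\Lambda/\sqrt n$. After it, Lemma C.2 gives $\|v\|\le3Q^2\sqrt{K_*/n}$.

*Case 2: $K_*\ge n^{1/3}$.* Run Search with $w=0$, $\gamma=K_0^{-2}$ and a $(\gamma/\varrho)$-net of the unit sphere. A net point nearest to $\theta^*$ has margins at least $-\gamma$. By Lemma C.1(b), each point with $\pi_a>0$ is within $C(\sigma+\gamma)$ of $\pm\theta^*$. The example with $t_i\ge c$ excludes the minus sign. So the output $\theta$ satisfies $\|\theta-\theta^*\|\le K_0^{-3/2}$.

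Raise $K$ from $1$ to $K_0$. At scale $K_j$, make one Newton step and stop if $K_j=K_*$. Otherwise raise the scale to

$$K_{j+1}=\min\{K_*,\,K_j\delta_j^{-1/4}\},\qquad \delta_j=\max\{1/K_j,\sqrt{K_j/n}\}\le(4Q)^{-8}.$$

While $K_j<n^{1/3}$, each full stage multiplies $\log K_j$ by $5/4$. Afterwards it multiplies $\log(n/K_j)$ by $7/8$. There are therefore $O(\log\Lambda)$ stages.

We claim that $\|v\|\le\delta_j^{1/2}$ before the $j$-th step. This holds for $j=0$. Given the claim at stage $j$, Lemma C.2 gives $\|\Delta\|\le1$ and, after the step, $\|v\|\le4Q\delta_j$. After the scale is raised,

$$\|v\|\le4Q\delta_j^{3/4}\le\delta_j^{5/8}\le\delta_{j+1}^{1/2},$$

because $\delta_{j+1}\ge\delta_jK_j/K_{j+1}\ge\delta_j^{5/4}$. The total movement of $\theta$ is at most $\sum_j1/K_j=o(1)$. Hence $\langle\theta,\theta^*\rangle$ stays in $[1/2,2]$, as Lemma C.2 requires. At the end, $\|v\|\le4Q\sqrt{K_*/n}$.

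**The error.** If $K_*<K_{\max}$, then in either case the directional error is at most

$$2\|v\|/K_*\le8Q^2/\sqrt{nK_*}\le\varepsilon/2.$$

If $K_*=K_{\max}$, run Search once more, with $\gamma=K_*/n$ and a $(\gamma/\varrho)$-net of the unit ball. A net point nearest to $-v$ has margins at least $-\gamma$. Replace $\theta$ by $\theta+\bar a/K_*$, whose margins are at least $-3/n$. By Lemma C.1(b), the directional error is at most $C(\sigma+1/n)$. Its root mean square on $\mathcal E$ is at most $\varepsilon/2$ once $C_0$ is large.

The algorithm outputs $4\theta$, which has norm at least $2$. The complement of $\mathcal E$ contributes at most $2n^{-3/2}$ to the risk.

Throughout the algorithm, $\|\Pi w\|\le1$ and $0\le\langle w,\theta^*\rangle\le n$. Consequently,

$$-\varrho\le\min_i\langle w,z_i\rangle\le C\Lambda.\tag{C.2}$$

### C.3 Implementation by a looped transformer

**Step 1: a program.** Put $\omega=1+B-1/\Lambda$. The polylogarithmic integers $P$ and $M_0$ are chosen in Step 2.

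Each token has two persistent coordinates $o_i,m_i$ and one block of coordinates for each time $0,\dots,L$. Initially $o_i=M_0$, $m_i=M_0y_i$, block $0$ is $(z_i,1)$, and all other blocks vanish. For the query token we set $y_{n+1}=0$ and $z_{n+1}=0$. Thus $R\le2M_0$.

Step $l$ reads linear forms $\alpha,\alpha'$ of block $l$ and writes to block $l+1$. It may perform the following operations in parallel.

- **Product:** the number $\alpha\alpha'$.
- **Threshold:** a function of $\alpha$ with values in $[0,1]$, equal to $0$ for $\alpha\le0$ and to $1$ for $\alpha\ge1$.
- **Average:** the mean of $\alpha'_j$ over $j\le n$, with weights proportional to $e^{-\alpha_j}$.
- **Gain $A\in[1,\omega^{2l}]$:** a number $\tilde u$ with $\min\{\tilde u,P\}=\min\{A\alpha,P\}$, provided that $A\alpha\ge-P$.

Variables are carried forward by products with $1$, or by gains with $A=1$. Every token holds $\theta$ and the other global quantities.

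The large vector $w$ is never stored. Instead, token $i$ holds a clipped margin $u_i$ such that

$$\min\{u_i,P'\}=\min\{\langle w,z_i\rangle,P'\}$$

for a common threshold $P'\in[P/2,P]$. At scale $K=1$ we form $u_i=\langle\theta,z_i\rangle$ by products, and $P'=P$. To raise the scale, we apply gains to $u_i$, which preserves the relation. For a Newton step, we add $\langle\Delta,z_i\rangle$ to $u_i$ and lower $P'$ by $\varrho$. With $P\ge\Lambda^2$, the threshold stays above $P/2$, and (C.2) ensures that the gains are allowed.

The algorithm uses its margins only in averages, at inverse temperature at least one. By (C.2), clipped tokens have total weight at most $ne^{-P/2+C\Lambda}$ in such an average, with either the true or the stored margins. Using the stored margins therefore changes each average by at most $e^{-P/3}$.

Each Newton step or Search takes $O(\log\Lambda)$ program steps, so together they take $O(\log^2\Lambda)$. To raise the scale, use the full gain $\omega^{2l}$ at consecutive times until one partial gain reaches the target. There are $O(\log\Lambda)$ partial gains. Suppose that there are $k$ full gains. They occur at distinct times $l\ge1$, and the product of all gains is $K_*$. Hence $\omega^{k(k+1)}\le K_*$, and

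$$L\le\sqrt{\frac{\log K_*}{\log\omega}}+O(\log^2\Lambda)\le\sqrt{\frac{\log(1/(n\varepsilon^2))}{\log(1+B)}}+O(\log^2\Lambda).$$

In particular, $L=O(\sqrt\Lambda)$.

**Step 2: attention heads.** Let $D=\Lambda^C$ be an integer bounding $L$, the number of operations per step, the coefficient norms of the linear forms, and the arguments of products. It does not depend on $P$, because clipped margins enter only gains and averages. Put $P=2\lceil\Lambda\rceil^2D$ and $\eta=1/(\Lambda D^2)$.

The basic identity is

$$\frac{\sum_{j\le n}y_je^{y_jx}}{\sum_{j\le n}e^{y_jx}}=\tanh(x+\beta).\tag{C.3}$$

One head has logits $m_im_j$ and writes the value $(B-1/\Lambda)m_j$ to the coordinate $m$. If $m_j=My_j$ for all $j\le n$, then (C.3) shows that the new coordinate is $\omega My_i+O(Me^{-M^2})$. Ideally, then, $m_i=M_ly_i$ at time $l$, where $M_l=\omega^lM_0$. The coordinate $m_{n+1}$ affects no other coordinate.

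Let $\xi_i$ be a linear form in block $l$ and $o_i$, with coefficient norm at most $M_l$. A head with logits $m_j\xi_i/M_l$ and values $\lambda m_j/M_l$ outputs $\lambda\tanh(\xi_i+\beta)$. Its matrices satisfy $\|W\|\le1$ and $\|V\|=|\lambda|/M_l$. Constant offsets in $\xi_i$ are formed from $o_i$.

With the sums $\varphi,\psi$ of Lemma D.4, such heads compute

$$\begin{aligned}
\text{product:}\quad&\tfrac12\big[\psi(\alpha+\alpha'+\beta)-\psi(\alpha+\beta)-\psi(\alpha'+\beta)+\psi(\beta)\big],\\
\text{threshold:}\quad&\tfrac12\big[\tanh(P(2\alpha-1)+\beta)-\tanh(-P+\beta)\big],\\
\text{gain:}\quad&\sqrt A\,\big[\varphi(\sqrt A\,\alpha+\beta)-\varphi(\beta)\big].
\end{aligned}$$

By Lemma D.4, each expression is within $C\omega^LP^3e^{-P}$ of a valid output. For a gain with $A\alpha>P$, this uses the monotonicity of $\varphi$. The unknown shift $\beta$ does no harm.

An average uses one head with logits $-\alpha_jo_i/M_0$ and values $(\eta/D)\alpha'_j$. A product in the following step, included in the count above, removes the factor $\eta/D$.

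Since $\sqrt A\le\omega^l$, the value matrices of a product, threshold or gain have total norm at most $CP^2/M_0$. Choose $M_0$ to be a sufficiently large power of $\lceil\Lambda\rceil$. Then every operation has total value norm at most $\eta$, and every $W$ has norm at most one.

**Step 3: accumulation of errors.** Consider the network whose $l$-th layer contains the head for $m$ and the heads of step $l$. Define an ideal trajectory using the exact quantities of the algorithm and $m_i=M_ly_i$. Where an operation leaves its output free, choose a valid output nearest to the one computed from the preceding ideal state.

By Steps 1 and 2, each layer maps an ideal state to within $e^{-P/4}$ of the next one, in every token. All token norms are at most $C(1+B)^LM_0\le n$. Lemma D.1 with $M=n$ shows that a layer enlarges the maximal deviation by at most $n^3$. By induction, the deviation never exceeds

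$$Ln^{3L}e^{-P/4}\le n^{-2}.$$

So this network has $\mathrm{Risk}_1\le\varepsilon/2+O(n^{-3/2})\le\varepsilon$.

**Step 4: looping.** Form one layer containing the head for $m$ and the heads of all steps. Its total value norm is at most $B-1/\Lambda+D^2\eta=B$.

The heads of step $l$ read only block $l$ and the coordinates $o,m$, and they write only to block $l+1$. If block $l$ vanishes in all tokens, their total output is exactly zero. Indeed, averages then have zero values, and the other heads cancel in pairs.

It follows by induction that, after $l$ loops, all blocks beyond $l$ vanish, while block $l$, $o$ and $m$ agree exactly with the network of Step 3. Earlier blocks continue to change, but they no longer affect block $l$ at the time it is needed. After $L$ loops the two networks have the same output. This proves Theorem 4.3. ∎

**Remark C.3.** Without weight sharing, one may start from $o_i=1$, $m_i=y_i$ and an extra coordinate $k_i=y_i$, so that $R\le2$. Let $k_\pm$ be the values of $k$ on the two classes. Two heads with logits $y_iy_j$ and $0$, and values $k_j/2$ and $-k_j/2$, add

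$$\tfrac14(k_+-k_-)\big(\tanh(y_i+\beta)-\tanh\beta\big)$$

to $k_i$. Thus $\min_iy_ik_i$ grows geometrically and exceeds $P$ after $O(\log\Lambda)$ layers. A head with logits $k_im_j$ can then multiply $o$ and $m$ by any factor in $[1,2]$, with relative error $O(e^{-P})$. Another $O(\log\Lambda)$ layers produce the input of Step 1, and Step 3 absorbs the errors.

## D Technical lemmas

**Lemma D.1.** Consider a layer satisfying the bounds of Definition 3.1, at real tokens $h_i$ of norm at most $M$, where $M\ge1$. Let $S_k$ be its attention matrices, extended by a zero last column. Define the stochastic matrix

$$T=\frac12\Big(I+\frac{\sum_k\|V_k\|S_k}{\sum_k\|V_k\|}\Big),$$

with $T=I$ if all $V_k$ vanish. Let $h_i'$ be complex tokens with $\delta_i=\|h_i'-h_i\|\le1/(16BM)$. Then the layer is holomorphic near $h'$, and its $i$-th output changes by at most $36B^2M^2(T\delta)_i$. If $h'$ is real, each entry of $T$ changes by a factor between $1/2$ and $2$.

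*Proof.* Fix a head, with attention matrix $S=(s_{ij})$. Its logits change by $\xi_{ij}$, where

$$|\xi_{ij}|\le2BM(\delta_i+\delta_j)\le1/4.$$

In this range $|e^\xi-1|\le1.14|\xi|$. So $Z_i=\sum_js_{ij}e^{\xi_{ij}}$ has modulus at least $0.71$, which proves holomorphy. The new weights $s'_{ij}=s_{ij}e^{\xi_{ij}}/Z_i$ satisfy

$$\sum_j|s'_{ij}-s_{ij}|\le4\sum_js_{ij}|\xi_{ij}|\le8BM\big(\delta_i+(S\delta)_i\big).$$

Since $\|h_j'\|\le2M$, the weighted mean of the tokens changes by at most $17BM^2(\delta_i+(S\delta)_i)$. Multiply by $\|V_k\|$, sum over heads, and add the residual term $\delta_i\le2(T\delta)_i$. For real $h'$, the ratio $s'_{ij}/s_{ij}$ lies in $[e^{-1/2},e^{1/2}]$. ∎

**Lemma D.2.** A real polynomial $p$ of degree less than $N$ satisfies $p(0)^2\le N^2a^{-1}\int_0^ap^2$ for every $a>0$.

*Proof.* Expand $p$ in the Legendre polynomials that are orthonormal for the uniform law on $[0,a]$. The $k$-th has modulus $\sqrt{2k+1}$ at zero. Apply Cauchy–Schwarz and $\sum_{k<N}(2k+1)=N^2$. ∎

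**Lemma D.3.** For $\lambda>0$ and probability weights $s_j\propto e^{-\lambda a_j}$ on $[n]$, the soft minimum $\sum_js_ja_j$ lies between $\min_ja_j$ and $\min_ja_j+(\log n)/\lambda$.

*Proof.* We have $\lambda(a_j-\min_ka_k)\le-\log s_j$, and the entropy of $s$ is at most $\log n$. ∎

**Lemma D.4.** For a large integer $P$, define

$$\varphi(x)=\frac1{2P}\sum_{|k|\le3P^2}\tanh\Big(x-\frac kP\Big),\qquad \psi(x)=\frac1P\sum_{|k|\le3P^2}\frac kP\tanh\Big(x-\frac kP\Big).$$

Then $\varphi$ is increasing. For $|x|\le2P$, we have $\varphi'(x)=1+O(e^{-P})$ and $\psi'(x)=2x+O(Pe^{-P})$.

*Proof.* The Fourier transform of $\operatorname{sech}^2$ is $\pi\xi/\sinh(\pi\xi/2)$. Poisson summation gives, uniformly in $x$,

$$\frac1P\sum_{k\in\mathbb Z}\operatorname{sech}^2\Big(x-\frac kP\Big)=2+O(e^{-P}),\qquad \frac1P\sum_{k\in\mathbb Z}\Big(x-\frac kP\Big)\operatorname{sech}^2\Big(x-\frac kP\Big)=O(e^{-P}).$$

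For $|x|\le2P$, the terms with $|k|>3P^2$ contribute $O(Pe^{-2P})$ to either derivative. ∎
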